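# Trading boundary reliability for regret in conformal novelty detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boundary false discovery rate (bFDR) is the probability that the last reported novelty is a null. Gao, Roquain and Xiang (2026) stabilize their conformal support line procedure by a median over subsamples, which doubles their bFDR bound. We ask what inflating the bound by a factor $1+\eta$ can buy. With $N$ the effective sample size, we show that the median rule, suitably tuned, has regret at most $N^{-4/5}$ up to logarithms. In contrast, every procedure with uninflated bFDR control has regret at least of order $N^{-2/3}$ at *every* regular model, even one it was designed for. We then determine the trade-off. If the guarantee must hold for all monotone models, the optimal regret is $N^{-2/3}\exp\{-(1+o(1))N\eta^3/(3\kappa)\}$, where $\kappa$ is the logarithmic slope of the local FDR at the boundary. Without monotonicity it is $N^{-2/3}\wedge(N\eta^2)^{-2}$. Both formulas hold up to logarithms, down to regret $N^{-1}$. Down to $N^{-4/5}$, they are attained with no knowledge of the model.

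## 1 Motivation and contributions

A novelty detector compares $m$ test scores with $n$ calibration scores from the null population. Conformal $p$-values allow it to control the false discovery rate (Bates et al., 2023; Marandon et al., 2024), but this average says little about the weakest detections. The support line (SL) procedure of Soloff et al. (2024) targets the weakest one directly. For independent $p$-values, its last rejection is null with probability $\pi_0\alpha$, where $\pi_0$ is the null proportion. Its regret against the oracle threshold is of order $m^{-2/3}$. Gao and Zhao (2023) obtain the corresponding cube-root rate for a threshold computed from a null sample.

Gao, Roquain and Xiang (2026), henceforth GRX, correct SL for conformal $p$-values (SLC), and run it on a subsample when calibration data are scarce (SLC+). Both procedures satisfy $\mathrm{bFDR}\le\pi_0\alpha$. To reduce the randomness of SLC+, they take a median over many subsamples (SLC++). For this rule they prove $\mathrm{bFDR}\le2\pi_0\alpha$ under a monotonicity assumption.

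Does the factor 2 buy anything besides stability, and how much of it is needed? Later work extends bFDR control to other adaptive procedures and to knockoffs (Mostow and Xiang, 2026; Soloff, 2026), but to our knowledge the cost of the guarantee itself has not been determined. Our contributions are the following.

(i) *The median improves the rate.* With subsamples of size $N^{3/5}$, SLC++ has regret at most $N^{-4/5}$ up to logarithms, for any ratio $m/n$ (Section 3.1).

(ii) *Uninflated control forbids this at every regular model.* Thus no use of smoothness or of a parametric family can beat $N^{-2/3}$ while keeping the guarantee (Section 3.2).

(iii) *The trade-off.* We give matching lower and upper bounds on the regret under the constraint $\mathrm{bFDR}\le(1+\eta)\pi_0\alpha$. Under monotonicity they include the sharp constant in the exponent (Sections 3.2 and 4).

(iv) *The factor 2 is far more than needed.* One additional count keeps the rate of SLC++, replaces 2 by $1+N^{-3/10}$, and makes the guarantee free of monotonicity (Section 4.1).

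| Guarantee | Optimal regret | Inflation $\eta$ needed for regret $N^{-4/5+o(1)}$ |
|---|---|---|
| Uninflated | $N^{-2/3}$ | not attainable |
| Inflated, monotone models | $N^{-2/3}e^{-(1+o(1))N\eta^3/(3\kappa)}$ | $(1+o(1))\big(\frac{2\kappa\log N}{5N}\big)^{1/3}$ |
| Inflated, all models | $N^{-2/3}\wedge(N\eta^2)^{-2}$ | $N^{-3/10+o(1)}$ |

*Table 1. Regrets are up to logarithmic factors, in the range where they exceed $N^{-1}$.*

The closest precedent for (i) is Banerjee, Durot and Sen (2019). They showed that averaging isotonic estimators over disjoint subsamples is superefficient, with error $N^{-3/8}$ for the inverse function. Our threshold error is $N^{-2/5}$, and its proof borrows the localization and anti-concentration strategy of Han and Kato (2022). Our lower bounds use the change of measure of Chapman and Robbins (1951) and Brown and Low (1996), with bFDR control in place of their constraints on bias or risk.

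## 2 Setting

We use the two-groups model of GRX (Section 5.2), with scores negated so that small values suggest novelty. The following are independent:

- calibration scores $V_1,\dots,V_n$, iid from $P_0$;
- iid pairs $(H_i,U_i)$, $i\le m$, with $\mathbb P(H_i=0)=\pi_0>0$ and $U_i\sim P_{H_i}$. Only the test scores $U_i$ are observed.

The laws $P_0$ and $P_1$ have Lebesgue densities. Put $P=\pi_0P_0+(1-\pi_0)P_1$ and $\ell=dP_0/dP$, so that $\pi_0\ell\le1$ is the local FDR. Let $\mathcal P_{\rm all}$ be the class of all such models, and $\mathcal P_{\rm mon}$ the subclass where $\ell$ is nondecreasing. The latter corresponds to Assumption 2 of GRX.

To analyze a given model, we map all scores by the cdf of $P$, which preserves ranks. Then the $U_i$ are uniform on $(0,1)$, and the $V_j$ have density $\ell$ and cdf $G$.

A procedure, possibly randomized, selects $T\in\{0,U_1,\dots,U_m\}$ and rejects $\{i:U_i\le T\}$. The value $T=0$ means no rejection, and we set $\ell(0)=0$. Conditioning on the scores gives
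$$\mathrm{bFDR}=\pi_0\,\mathbb E\,\ell(T).$$

**Definition 1.** Fix $\alpha\in(0,1)$. A procedure is *$\eta$-valid* on a class if $\mathrm{bFDR}\le(1+\eta)\pi_0\alpha$ for every model in the class, at the given sample sizes.

Performance is measured by the weighted classification loss of Sun and Cai (2007), with break-even level $\pi_0\alpha$. A threshold $t$ has risk
$$\mathbb E\big[(\mathbf 1\{H_1=0\}-\pi_0\alpha)\mathbf 1\{U_1\le t\}\big]=\pi_0M(t),\qquad M(t)=G(t)-\alpha t.$$
We define $\mathrm{Reg}(T)=\mathbb E M(T)-\min M$. Up to a constant factor, this is the fixed-threshold regret of Soloff et al. (2024), averaged over $T$. We evaluate it at models of the following kind.

**Assumption 1 (regular model).** The model belongs to $\mathcal P_{\rm mon}$. There is $t^*\in(0,1)$ such that $\ell(t^*)=\alpha$, $\ell$ is $C^2$ near $t^*$, and $\kappa:=\ell'(t^*)/\alpha>0$.

The effective sample size and its logarithm are
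$$N=\Big(\frac1m+\frac1{\alpha n}\Big)^{-1}\le m\wedge n,\qquad L=\log N.$$
Limits are taken as $N\to\infty$, with no condition on $m/n$. We write $\tilde O(x)$ for $O(xL^c)$ with some fixed $c$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$.

We now recall the procedures of GRX. The conformal $p$-values are $p_i=(1+\#\{j:V_j\le U_i\})/(n+1)$. Given $s$ test points, sort their $p$-values, set $p_{(0)}=0$, and let $k$ be the last minimizer of
$$p_{(k)}-k\Big(\frac\alpha s-\frac1{n+1}\Big)_+,\qquad 0\le k\le s.$$
Their threshold $\tau$ is the $k$-th smallest of these $s$ scores, or $0$ if $k=0$. SLC takes $s=m$, and SLC+ draws one subsample uniformly. SLC++ draws $B$ subsamples independently and uses the $\lceil B/2\rceil$-th largest threshold.

By averaging the guarantees of GRX over the labels, SLC and SLC+ are $0$-valid on $\mathcal P_{\rm all}$, and SLC++ is $1$-valid on $\mathcal P_{\rm mon}$.

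## 3 Main results

### 3.1 Regret of SLC++

**Theorem 1.** Under Assumption 1, SLC++ with $s=\lceil N^{3/5}\rceil$ and $B\ge N^{2/5}$ satisfies $|T-t^*|=\tilde O(N^{-2/5})$ w.o.p. Consequently, $\mathrm{Reg}(T)=\tilde O(N^{-4/5})$.

The proof is in Section A.2. A single threshold fluctuates on the scale $s^{-1/3}$, but it does so almost symmetrically, and the median removes most of this fluctuation. Our choice of $s$ balances what remains: the asymmetry $s^{-2/3}$, the sampling error $s^{1/6}N^{-1/2}$, and the conformal correction $s/n$.

### 3.2 Lower bounds for valid procedures

**Theorem 2.** Fix a model satisfying Assumption 1 and $\varepsilon\in(0,1)$. There are $c,\eta_0,N_0>0$ such that the following hold at this model, for all $N\ge N_0$ and $\eta\in[0,\eta_0]$.

1. Every procedure that is $\eta$-valid on $\mathcal P_{\rm mon}$ has
$$\mathrm{Reg}(T)\ge c\,N^{-2/3}\exp\Big\{-(1+\varepsilon)\frac{N\eta^3}{3\kappa}\Big\}.$$
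2. Every procedure that is $\eta$-valid on $\mathcal P_{\rm all}$ has
$$\mathrm{Reg}(T)\ge c\,\big\{N^{-2/3}\wedge(N\eta^2)^{-2}\big\}.$$

The proof is in Section A.3. These bounds involve no supremum over models. The procedure may use the raw scores, and may be tailored to the model at which its regret is measured.

**Corollary 1.** For every $\alpha\in(0,1)$ and all large $N$, SLC++ tuned as in Theorem 1 has $\mathrm{bFDR}>\pi_0\alpha$ at some monotone model.

Indeed, Theorem 1 would otherwise contradict Theorem 2 with $\eta=0$. For this tuning, the control that GRX observe empirically at small $\alpha$ therefore cannot become an exact guarantee.

**Remark 3.1.** The proof of Theorem 2 never changes $\pi_0$. It thus covers adaptive procedures whose guaranteed level is $(1+\eta)\pi_0\alpha$. Taking $\lambda=0$ in the proof also leaves $P_0$ unchanged, so the theorem holds for ordinary iid $p$-values with $N=m$. The order $m^{-2/3}$ of SL is therefore optimal among $0$-valid procedures at each regular model separately.

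## 4 Attaining the bounds by checking a pilot threshold

Assume $N\ge8$. Draw at random a *pilot sample* of $\lceil n/L\rceil$ calibration points and $\tilde m=\lceil m/L\rceil$ test points. The remaining $n'$ and $m'$ points form the *main sample*. Let $\tilde t$ be the threshold of any procedure run on the pilot sample.

The pilot has *accuracy* $a\in(1/3,1/2]$ at a regular model if $|\tilde t-t^*|=\tilde O(N^{-a})$ w.o.p. We use two examples.

- By Theorem 1, SLC++ has accuracy $2/5$ at every regular model.
- For a given model, the pilot that rejects $\lceil t^*\tilde m\rceil$ points has accuracy $1/2$, by Lemma B.1.

Let $C_k(t)$ count the main calibration points between $t$ and the $k$-th main test point to the right of $t$. Set $C_k(t)=\infty$ if that test point does not exist.

### 4.1 A window check

**Definition 2.** For $\eta\in[0,1]$, the procedure WIN is as follows.

- Put $\eta_1=\eta\vee L^2N^{-1/3}$ and $b=\lceil m'L^3/(N\eta_1^2)\rceil$.
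- If $\eta<\eta_1$, lower $\tilde t$ by $\lceil L\eta_1\tilde m\rceil$ pilot test ranks, stopping at $0$.
- If $C_{b+1}(\tilde t)+1\le(1+\eta)\alpha b(n'+1)/m'$, draw $T$ uniformly among the first $b$ main test points to the right of $\tilde t$. Otherwise set $T=0$.

**Theorem 3.** For every pilot, WIN is $\eta$-valid on $\mathcal P_{\rm all}$. Under Assumption 1, with a pilot of accuracy $a$ and any $\eta=\eta_N\in[0,1]$,
$$\mathrm{Reg}(\mathrm{WIN})=\tilde O\big(N^{-2a}+N^{-2/3}\wedge(N\eta^2)^{-2}\big).$$

The proof is in Section A.4.

**Remark 4.1.** The validity proof works for any $b\ge1$, and in the fixed-label setting of GRX. It needs only their Assumption 1: there are no ties, and the calibration and null test scores are exchangeable given the other scores. With $m_0$ nulls, it gives $\mathrm{bFDR}\le(1+\eta)\alpha m_0/m$. Taking SLC++ as the pilot and $\eta=N^{-3/10}$ yields contribution (iv).

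### 4.2 A hedged check under monotonicity

Under monotonicity, lowering a threshold can only lower its local FDR. Our second procedure normally keeps the pilot threshold, and lowers it when an alarm rings. If the pilot threshold is too high, the alarm is only guaranteed to ring with a small probability $q$. The retreat is proportional to $1/q$, which compensates in expectation.

The construction has three ingredients.

*Safe thresholds.* Put $D=LN^{-1/3}$ and $d=\lceil m'D\rceil$. Let $\mathrm{safe}(x)$ be the largest main test point $u$ with $C_d(u)\le xn'd/m'$, or $0$ if there is none.

*Tuning from the pilot.* Let $\tilde z$ be the fraction of pilot test points rejected by the pilot. Let $\tilde G(z)$ be the fraction of pilot calibration points below the pilot test point of rank $\lceil z\tilde m\rceil$. Put
$$\hat\kappa=\frac{L^2}{\alpha}\Big\{\tilde G(\tilde z+1/L)-2\tilde G(\tilde z)+\tilde G(\tilde z-1/L)\Big\},$$
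replaced by $1$ if it is undefined or nonpositive. Then set
$$\hat\eta=\eta\wedge\Big(\frac{3\hat\kappa L}{2N}\Big)^{1/3},\qquad \beta=(1+\hat\eta)\alpha,\qquad b=m'\wedge\big(1+\lfloor m'\hat\eta/\hat\kappa\rfloor\big),$$
$$\mu^2=\frac{N\hat\eta^3}{3\hat\kappa}\le\frac L2,\qquad q=e^{-\mu^2/2},\qquad \rho=\frac{2LD}{q}\le2L^2N^{-1/12}.$$

*A reference distribution.* For independent uniform samples $(V'_j)_{j\le n'}$ and $(U'_i)_{i\le m'}$, put
$$S^\circ=\sum_{k=1}^b\#\{j:V'_j\le\beta U'_{(k)}\}.$$
Given the pilot, let $c^\circ$ be the largest integer with $\mathbb P(S^\circ\ge c^\circ)\ge q$.

**Definition 3.** The procedure HEDGE computes $S=\sum_{k=1}^bC_k(\tilde t)$ and returns
$$T=\begin{cases}\tilde t\wedge\mathrm{safe}(\alpha+LD)&\text{if }S<c^\circ,\\ \tilde t\wedge\mathrm{safe}(\alpha-\rho)&\text{if }S\ge c^\circ\quad\text{(alarm)}.\end{cases}$$
It rejects nothing if $N$ is below a constant $N_0(\alpha)$ specified in Section A.5.

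**Theorem 4.** For every pilot, HEDGE is $\eta$-valid on $\mathcal P_{\rm mon}$. Under Assumption 1, with a pilot of accuracy $a$, any $\eta=\eta_N\in[0,1]$ and any fixed $\varepsilon\in(0,1)$,
$$\mathrm{Reg}(\mathrm{HEDGE})=\tilde O\Big(N^{-2a}+N^{-2/3}\exp\Big\{-(1-\varepsilon)\frac{N\eta^3}{3\kappa}\Big\}\Big).$$

The proof is in Section A.5. Theorems 2, 3 and 4, applied with our two pilots, give Table 1 and the following statement.

**Corollary 2.** At every regular model, the smallest regret of an $\eta$-valid procedure is

- $N^{-2/3-\gamma+o(1)}$ on $\mathcal P_{\rm mon}$, if $\eta=(3\kappa\gamma\log N/N)^{1/3}$ with $0\le\gamma\le1/3$;
- $N^{-2+4\theta+o(1)}$ on $\mathcal P_{\rm all}$, if $\eta=N^{-\theta}$ with $1/4\le\theta\le1/3$.

For $\gamma\le2/15$ and $\theta\ge3/10$, these rates are attained with SLC++ as the pilot, using only $\alpha$, $\eta$ and the ranks of the scores.

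## 5 Conclusion and discussion

The cube-root regret of support line procedures is forced by their guarantee. A small gap between the level aimed at and the level guaranteed lifts this restriction, and SLC++ benefits from such a gap. Monotonicity decides how fast the benefit comes: the regret decays exponentially in $N\eta^3$ with it, and polynomially without it.

Our regret bounds are asymptotic, and we have not optimized their logarithmic factors. In particular, the constants in HEDGE are too large for practical use; its role is to show that the exponent in Theorem 2 is sharp. Its guarantee is proved for the two-groups model, whereas that of WIN also holds with fixed labels. We do not know whether the same exponent is attainable with fixed labels and heterogeneous alternatives. The optimal constant in front of $N^{-2/3}$ at $\eta=0$ is also open.

## A Proofs

### A.1 Notation

Constants may depend on the regular model, except in the proofs of validity. Since $\ell$ is bounded and nondecreasing with $\ell'(t^*)>0$, for all $t\in[0,1]$,
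$$|\ell(t)-\alpha|\le C|t-t^*|,\qquad c(t-t^*)^2\le M(t)-M(t^*)\le C(t-t^*)^2.\tag{1}$$
Hence $\mathrm{Reg}(T)\asymp\mathbb E(T-t^*)^2$. We write $\Omega$ for the event that the main calibration and test samples both satisfy the bound of Lemma B.1 with $K=N$. It holds w.o.p., uniformly over all models, and is independent of the pilot.

### A.2 Proof of Theorem 1

Put $h=s^{-1/3}\asymp N^{-1/5}$ and $\alpha_s=\alpha-s/(n+1)=\alpha-O(h^2)$. We condition on a calibration sample satisfying Lemma B.1 with $K=N$. All bounds below are uniform over such samples.

*Localization.* Let $G_n$ and $F_s$ be the empirical cdfs of the calibration sample and of one subsample. Put $\Psi(0)=0$ and
$$\Psi(u)=\frac{1+nG_n(u)}{n+1}-\alpha_sF_s(u),\qquad u>0.$$
As $\Psi$ decreases only at subsampled points, $\tau$ minimizes it over $[0,1]$. With $r=|u-t^*|$ and $\Delta(u)=F_s(u)-F_s(t^*)-(u-t^*)$,
$$\Psi(u)-\Psi(t^*)=M(u)-M(t^*)-\alpha_s\Delta(u)+O\big(h^2r+L\sqrt{r/N}+L^2/N\big).\tag{2}$$
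Lemma B.1 with $K=s$ gives $|\Delta(u)|\le L\sqrt{rh^3}+L^2h^3$ for all $u$, w.o.p. For $r\ge Lh$, this bound and the remainder in (2) are $o(r^2)$. By (1), it follows that $|\tau-t^*|<Lh$ w.o.p.

*Gaussian approximation.* By Komlós et al. (1975), there is a Brownian bridge $\mathbb B$ such that, for universal constants,
$$\mathbb P\Big(\sup_u|s(F_s(u)-u)-\sqrt s\,\mathbb B(u)|>c_1\log s+x\Big)\le c_2e^{-c_3x}.$$
We take $x=L^2$.

On an interval of length $\delta=2Lh$, a bridge and a Brownian motion have the same law of increments given their total increment. The total increments have laws $\mathcal N(0,\delta(1-\delta))$ and $\mathcal N(0,\delta)$, which are at total variation distance $O(\delta)$. We can therefore couple the two increment processes so that they agree with probability $1-O(Lh)$.

Insert this in (2) and expand $M$ to third order. We obtain a two-sided Brownian motion $W$ and a number $\epsilon=\tilde O(h)$ such that, with probability $1-\tilde O(h)$,
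$$\sup_{|y|\le L}\Big|\frac{\Psi(t^*+hy)-\Psi(t^*)}{\alpha h^2}-Z(y)\Big|\le\epsilon,\qquad Z(y)=W(y)+\frac{\kappa y^2}2.\tag{3}$$

*The law of one threshold.* The minimizer $\zeta$ of $Z$ is a multiple of a Chernoff variable. It has a symmetric continuous density that is positive at $0$, and $\mathbb P(|\zeta|\ge L)\le Ce^{-cL^3}$ (Groeneboom, 1989).

Fix $|x|\le1$. By Lemma B.2, the minima of $Z$ on the two sides of $x$ differ by more than $2\epsilon$, except with probability $O(\epsilon)$. When this holds together with (3), $|\zeta|<L$ and $|\tau-t^*|<Lh$, the points $\zeta$ and $(\tau-t^*)/h$ lie on the same side of $x$. Hence
$$\mathbb P(\tau\le t^*+hx\mid V)=\mathbb P(\zeta\le x)+\tilde O(h),\qquad\text{uniformly in }|x|\le1.\tag{4}$$

*The median.* For fixed $t$, the fraction of all $s$-subsets with $\tau\le t$ is a $U$-statistic of order $s$ with kernel in $[0,1]$. By Hoeffding (1963), it differs from $\mathbb P(\tau\le t\mid V)$ by more than $Lh$ with probability at most $2\exp(-2\lfloor m/s\rfloor L^2h^2)$. The fraction among the $B$ drawn subsets differs from this $U$-statistic by more than $Lh$ with probability at most $2\exp(-2BL^2h^2)$. Both bounds are $O(e^{-cL^2})$.

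Take $x=\pm L^{c'}h$ in (4), with $c'$ large. Then w.o.p. more than half of the thresholds are at most $t^*+L^{c'}h^2$, and fewer than half are at most $t^*-L^{c'}h^2$. So $|T-t^*|\le L^{c'}h^2$ w.o.p., and (1) gives the regret bound. ∎

### A.3 Proof of Theorem 2

*A perturbed model.* Let $\delta>\eta$ be small. Let $\psi\ge0$ be bounded by $O(\delta)$ and supported within $O(\delta)$ of $t^*$. Put $\lambda=N/(\alpha n)$, so that $1-\lambda=N/m$. Define a model $Q$ with the same $\pi_0$, and with null and test densities
$$g_0=\ell e^{\lambda\psi}/Z_0,\qquad g=e^{-(1-\lambda)\psi}/Z_1.$$
These are densities with respect to the test law $P$ of the regular model, so $Q$ is also defined on the original score scale. The normalizing constants satisfy $1-O(\delta^2)\le Z_1\le1\le Z_0\le1+O(\delta^2)$, and
$$\ell_Q=g_0/g=(Z_1/Z_0)\,\ell e^\psi.$$
On the support of $\psi$, $\ell e^\psi$ is close to $\alpha<1$. Hence $\pi_0\ell_Q\le1$ everywhere, and $(g-\pi_0g_0)/(1-\pi_0)$ is a density for the novelties. Here $\pi_0<1$ because $\ell$ is not constant. The model $Q$ is monotone whenever $\ell e^\psi$ is nondecreasing.

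Let $\Lambda$ be the likelihood ratio of all the scores under $Q$ relative to the regular model. Bounding each variance by the second moment about $1$ gives
$$\log\mathbb E\Lambda^2\le n\int\ell\,(e^{\lambda\psi}-1)^2+\frac m{Z_1^2}\int(e^{-(1-\lambda)\psi}-1)^2\le(1+O(\delta))\,N\int\psi^2,\tag{5}$$
because $\alpha n\lambda^2+m(1-\lambda)^2=N$.

*Validity forces the threshold to move.* Suppose that, for some $J>0$,
$$\ell(t)e^{\psi(t)}\ge\alpha(1+\delta)-J|t-t^*|\qquad\text{for all }t\in[0,1].\tag{6}$$
Validity at $Q$ gives $\mathbb E_Q[(\ell e^\psi)(T)]\le\alpha(1+\eta)+O(\delta^2)$. Therefore $J\,\mathbb E_Q|T-t^*|\ge\alpha(\delta-\eta)-O(\delta^2)$. If $\delta-\eta\ge\varepsilon\delta/2$ and $\delta$ is small, the Cauchy–Schwarz inequality yields
$$\mathbb E(T-t^*)^2\ge\frac{(\mathbb E_Q|T-t^*|)^2}{\mathbb E\Lambda^2}\ge\frac{c\,\varepsilon^2\delta^2}{J^2\,\mathbb E\Lambda^2}.\tag{7}$$

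*Part 1.* Take $\delta=(1+\varepsilon)\eta+N^{-1/3}$, $t_1=t^*-\varepsilon\delta/\kappa$, and
$$\psi(t)=\Big(\log\frac{\alpha(1+\delta)}{\ell(t)}\Big)_+\ \text{ for }t\ge t_1,\qquad\psi(t)=0\ \text{ for }t<t_1.$$
Then $\ell e^\psi$ equals $\ell$ before $t_1$ and $\ell\vee\alpha(1+\delta)$ from $t_1$ on, so $Q$ is monotone. For $t<t_1$ we have $\delta\le\kappa|t-t^*|/\varepsilon$. Thus (1) gives (6) with $J=C/\varepsilon$.

On its support, $\psi(t)=\delta-\kappa(t-t^*)+O(\delta^2)$, and hence
$$\int\psi^2=(1+O(\delta))\frac{(1+\varepsilon)^3\delta^3}{3\kappa}.$$
Also $\delta^2\ge N^{-2/3}$ and $N\delta^3\le(1+\varepsilon)^4N\eta^3+C_\varepsilon$. Substituting in (5) and (7), and renaming $\varepsilon$, proves part 1.

*Part 2.* Take $\delta=2\eta+N^{-1/3}$, $w=1/(N\delta^2)\le\delta$, and $\psi(t)=\log(1+\delta)\mathbf 1\{|t-t^*|\le w\}$. Then $N\int\psi^2\le2$, so $\mathbb E\Lambda^2$ is bounded. By (1), condition (6) holds with $J=C\delta/w$. Now (7) gives $\mathbb E(T-t^*)^2\ge cw^2$, which is the claim. ∎

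### A.4 Proof of Theorem 3

Write $\beta=(1+\eta)\alpha$.

*Validity.* We use the leave-one-out conditioning of Marandon et al. (2024). Condition on the labels, the split and the pilot, and fix a null $i$ in the main test sample. Condition further on the other main test scores, and on the unordered set $A$ formed by $U_i$ and the main calibration scores. Then $U_i$ is uniform on $A$.

Let $I$ be the interval from $\tilde t$ to the $b$-th *other* main test point on its right. If that point does not exist, $i$ cannot be selected. Otherwise, $U_i$ is among the first $b$ points to the right of $\tilde t$ exactly when $U_i\in I$. In that case $C_{b+1}(\tilde t)+1=|A\cap I|$. So the conditional probability of $T=U_i$ is
$$\frac1b\cdot\frac{|A\cap I|}{n'+1}\,\mathbf 1\Big\{|A\cap I|\le\frac{\beta b(n'+1)}{m'}\Big\}\le\frac\beta{m'}.$$
Summing over the main nulls and averaging over the split gives $\beta m_0/m$. Averaging over the labels gives $\beta\pi_0$.

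*Regret.* Put $w=b/m'\sim L^3/(N\eta_1^2)$, which is $o(\eta_1)$, and let $I'=(\tilde t,\tilde t+(1+\eta_1/4)w]$. We claim that w.o.p.
$$\ell\le\beta(1-\eta_1/3)\quad\text{on }I'.$$
If $\eta=\eta_1$, this holds because $\ell=\alpha(1+o(\eta))$ on $I'$. If $\eta<\eta_1$, Lemma B.1 with $K=N/L$ shows that the lowered pilot is $t^*-(1+o(1))L\eta_1$, and the claim follows from $\kappa>0$.

Thus $P_0(I')\le\beta w(1-\eta_1/12)$. On $\Omega$, both empirical masses of $I'$ are within $O(L\sqrt{w/N}+L^2/N)=o(\eta_1w)$ of their means. So $I'$ contains at least $b+1$ main test points and at most $\beta wn'-1$ main calibration points. The check then passes, and $T\in I'$.

It follows that $|T-t^*|$ is w.o.p. $\tilde O(N^{-a}+1/(N\eta^2))$ if $\eta=\eta_1$, and $\tilde O(N^{-1/3})$ otherwise. Together with (1), this gives the bound. ∎

### A.5 Proof of Theorem 4

Choose $N_0(\alpha)\ge8$ so that the following hold for $N\ge N_0(\alpha)$: Lemma B.3 applies, $2\le d<m'$, $LD\le1$, $2L^2N^{-1/12}\le\alpha$, and $\mathbb P(\Omega^c)\le D^4/2$. None of these requirements depends on the model.

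*Validity.* Fix a monotone model and condition on the pilot. If $\ell(\tilde t)\le\beta$, then $\ell(T)\le\beta$ because $T\le\tilde t$. Suppose now that $\ell(\tilde t)>\beta$.

We first show that the alarm rings with probability at least $q$. From the main sample, form the independent uniforms
$$U'_i=(U_i-\tilde t)\bmod1,\qquad V'_j=(G(V_j)-G(\tilde t))\bmod1.$$
If the $k$-th main test point to the right of $\tilde t$ exists, it equals $\tilde t+U'_{(k)}$. Monotonicity gives $G(\tilde t+U'_{(k)})-G(\tilde t)\ge\beta U'_{(k)}$. Hence, almost surely,
$$C_k(\tilde t)\ge\#\{j:V'_j\le\beta U'_{(k)}\}.$$
This also holds when $C_k(\tilde t)=\infty$. So $S\ge S^\circ$ in this coupling, and $\mathbb P(\text{alarm})\ge q$.

Next we bound the contribution of $\Omega^c$. Let $\bar u$ be the $(d+1)$-th largest main test point. Then $T\le\bar u$. Since $\ell$ is a nondecreasing density, $\ell(T)\le1/(1-\bar u)$. As $1-\bar u\sim\mathrm{Beta}(d+1,m'-d)$,
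$$\mathbb E\,\ell(T)^2\le\frac{m'(m'-1)}{d(d-1)}\le\frac2{D^2},\qquad\text{and so}\qquad\mathbb E[\ell(T)\mathbf 1_{\Omega^c}]\le D.$$

On $\Omega$, Lemma B.3(a) bounds $\ell(T)$ by the nonnegative quantity $\alpha+LD+D-\rho\mathbf 1\{\text{alarm}\}$. Since $\rho q=2LD$ and $L\ge2$,
$$\mathbb E\,\ell(T)\le\alpha+LD+2D-\rho q\le\alpha.$$
In both cases the conditional mean of $\ell(T)$ is at most $(1+\eta)\alpha$, which proves validity.

*Regret.* Lemma B.1 with $K=N/L$ gives $\tilde G=G+\tilde O(N^{-1/2})$ uniformly, and $\tilde z=t^*+o(1)$, w.o.p. We may therefore condition on a pilot for which
$$|\tilde t-t^*|=\tilde O(N^{-a}),\qquad\hat\kappa=\kappa+o(1),\qquad\mu^2=(1+o(1))\Big(\frac{N\eta^3}{3\kappa}\wedge\frac L2\Big).\tag{8}$$
On $\Omega$ and for large $N$, Lemma B.3(b) gives $\mathrm{safe}(\alpha+LD)\ge t^*$ and $\mathrm{safe}(\alpha-\rho)\ge t^*-C\rho$. Hence $|T-t^*|\le|\tilde t-t^*|+C\rho\mathbf 1\{\text{alarm}\}$ on $\Omega$, and
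$$\mathbb E(T-t^*)^2=\tilde O\big(N^{-2a}+N^{-2/3}e^{\mu^2}\,\mathbb P(\text{alarm})\big).\tag{9}$$
For bounded $\mu$, this is already the claim. It remains to show that, along any sequence with $\mu\to\infty$,
$$\mathbb P(\text{alarm})\le e^{-(2-o(1))\mu^2}.\tag{10}$$
Indeed, (8)–(10) then give the theorem, since the cap $L/2$ contributes only $N^{-7/6+o(1)}\le N^{-2a}$.

Let $\mu\to\infty$ and put $w=b/m'\sim\hat\eta/\kappa$. Then $N^{-1/3}\ll w=\tilde O(N^{-1/3})$ and $|\tilde t-t^*|=o(w)$. Lemma B.4 applies to $S$, with $t=\tilde t$. It also applies to $S^\circ$, with $t=0$ and calibration points $V'_j/\beta$. The respective centerings are
$$\nu=\frac{\alpha w}2+\frac{\alpha\kappa w^2}6+o(w^2),\qquad\nu^\circ=\frac{\beta w}2=\frac{\alpha w}2+\frac{\alpha\kappa w^2}2+o(w^2).$$
With $v=\alpha\sqrt{w/(3N)}$, this gives $\nu^\circ-\nu\sim\alpha\kappa w^2/3\sim\mu v$.

Fix $\epsilon\in(0,1)$. By Lemma B.4, for large $N$,
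$$\mathbb P\big(S^\circ/(n'b)\ge\nu^\circ+(1-\epsilon)\mu v\big)\ge e^{-\mu^2/2}=q.$$
Since $\epsilon$ is arbitrary, the definition of $c^\circ$ gives
$$c^\circ/(n'b)\ge\nu^\circ+(1-o(1))\mu v=\nu+(2-o(1))\mu v.$$
Lemma B.4 applied to $S$ now yields (10). ∎

## B Technical lemmas

**Lemma B.1.** Let $1\le K\le N$, and let $\hat R$ be the empirical measure of at least $K/3$ iid draws from an atomless law $R$ on $\mathbb R$. Then w.o.p., uniformly in $R$, all intervals $I$ satisfy
$$|\hat R(I)-R(I)|\le L\sqrt{R(I)/K}+L^2/K.$$

*Proof.* We may take $R$ uniform. Consider the $O(N^2)$ intervals with endpoints on a grid of mesh $1/\lceil N\rceil$. For each, Bernstein's inequality gives half of the stated bound, except with probability $2e^{-cL^2}$, where $c$ is universal. Any other interval lies between two grid intervals, possibly empty, whose masses are within $2/K$ of its own. The remaining half of the bound absorbs this difference for large $N$. ∎

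**Lemma B.2.** For $Z(y)=W(y)+\kappa y^2/2$, uniformly in $|x|\le1$ and $\epsilon>0$,
$$\mathbb P\Big(\big|\min_{y\le x}Z(y)-\min_{y\ge x}Z(y)\big|\le\epsilon\Big)\le C\epsilon.$$

*Proof.* Put $Y(y)=Z(x)-Z(x+y)$ for $y\ge0$. The increments of $Z$ on the two sides of $x$ are independent. It thus suffices to show $\mathbb P(z\le\max Y\le z+\epsilon)\le C\epsilon$ for all $z\ge0$.

Let $\theta$ be the first time that $Y$ hits $z$. On $[\theta,\theta+1]$, the drift of $Y$ is at least $-\kappa(\theta+2)$. For $r\ge0$,
$$\mathbb P\Big(\max_{0\le y\le1}(W(y)-ry)\le\epsilon\Big)=\Phi(r+\epsilon)-e^{-2r\epsilon}\Phi(r-\epsilon)\le(1+2r)\epsilon.$$
By the strong Markov property, the probability in question is at most $C\epsilon\,\mathbb E[(1+\theta)\mathbf 1\{\theta<\infty\}]$. When finite, $\theta$ is at most the last time at which $Y\ge0$. The parabolic drift gives this time a bounded mean, uniformly in $|x|\le1$. ∎

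**Lemma B.3.** For $N$ above a universal constant, the following hold on $\Omega$, in every monotone model and for all $x\in[0,2]$.

(a) $\ell(\mathrm{safe}(x))\le x+D$.

(b) If $0\le t<1-3D$ and $\ell(t+3D)\le x-D$, then $\mathrm{safe}(x)\ge t$.

*Proof.* On $\Omega$, if the true or the empirical mass of an interval is $O(D)$, then so is the other. The two then differ by $O(L\sqrt{D/N}+L^2/N)=o(D^2)$. In particular, the interval $I$ from a main test point $u$ to the $d$-th next one has length $D+o(D^2)$.

For (a), suppose that $C_d(u)\le xn'd/m'$. Then $P_0(I)\le xD+o(D^2)$, and monotonicity gives $\ell(u)\le P_0(I)/|I|\le x+o(D)$.

For (b), the interval $(t,t+D]$ contains a main test point $u$, and $(u,u+2D]$ contains at least $d$ more. So $I$ exists and $\ell\le x-D$ on it. Its empirical calibration mass is then at most $(x-D)D+o(D^2)\le xd/m'$. Hence $\mathrm{safe}(x)\ge u$. ∎

**Lemma B.4.** Let $t\ge0$ and $w=b/m'$ be deterministic, with $N^{-1/3}\le w=\tilde O(N^{-1/3})$ and $t+2w\le1$. Suppose that the main test points are uniform, and that the main calibration points have density $\alpha+O(w)$ on $(t,t+2w]$. Let $G_t(y)$ be the calibration probability of $(t,t+y]$, and put
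$$\nu=\frac1w\int_0^wG_t(y)\,dy,\qquad v=\alpha\sqrt{\frac w{3N}}.$$
If $z\to\infty$ with $z=O(\sqrt L)$, then
$$\mathbb P\Big(\frac1{n'b}\sum_{k=1}^bC_k(t)\ge\nu+zv\Big)=e^{-(1+o(1))z^2/2}.$$

*Proof.* Let $\hat F(y)$ and $\hat G(y)$ be the empirical test and calibration masses of $(t,t+y]$. Let $t+y_k$ be the $k$-th test point to the right of $t$, and put $x_k=k/m'$.

On $\Omega$, we have $|y_k-x_k|=\tilde O(N^{-2/3})$ for all $k\le b$. Applying Lemma B.1 again, to the interval between $t+x_k$ and $t+y_k$, gives
$$y_k-x_k=x_k-\hat F(x_k)+\tilde O(N^{-5/6}),\qquad\frac{C_k(t)}{n'}=\hat G(x_k)+\alpha(y_k-x_k)+\tilde O(N^{-5/6}).$$
Since $v\ge cN^{-2/3}$, the statistic in the lemma equals $X+o(v)$ w.o.p., where
$$X=\frac1{n'}\sum_j\chi(V_j)-\frac\alpha{m'}\sum_i\{\chi(U_i)-\mathbb E\chi(U_i)\},\qquad\chi(u)=\frac1b\sum_{k=1}^b\mathbf 1\{t<u\le t+x_k\}.$$
For $y>0$, $\chi(t+y)$ is within $1/b$ of $(1-y/w)_+$, and it vanishes for $y>w$. Therefore
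$$\mathbb EX=\nu+O(1/N),\qquad\operatorname{Var}X\sim\Big(\frac\alpha{n'}+\frac{\alpha^2}{m'}\Big)\frac w3\sim v^2.$$

We conclude with Kolmogorov's upper and lower exponential inequalities (Stout, 1974, Theorem 5.2.2). They show that a sum of independent centered variables, with total variance $1$ and summands bounded by $\delta$, exceeds $z$ with probability $e^{-(1+o(1))z^2/2}$ when $z\to\infty$ and $\delta z\to0$. For the standardized $X$, we have $\delta=O(1/(Nv))=O(N^{-1/3})$, so this applies. Finally, $\mathbb P(\Omega^c)$ is negligible in comparison, because $z^2=O(L)$. ∎
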